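# The record length needed to reconstruct acyclic networks of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** When the power spectrum is known, Wiener separation determines the pattern (skeleton and inverted forks) of a faithful acyclic network of linear systems. We ask how long a single record must be for the same task. We consider Gaussian networks with $n$ nodes and bounded degree that satisfy restricted strong faithfulness with a small margin $\lambda$. Links and noise filters are rational of order at most $d$ and may be noncausal. For static networks, $O(\lambda^{-2}\log n)$ samples suffice. We prove that for $d\ge\log n$ the worst-case record length is of order $nd/\lambda^2$, up to a factor $\log(1/\lambda)$. Shorter records cannot distinguish two networks whose patterns orient all but five edges in opposite directions. In contrast, the moral graph requires a length of order $(d+\log n)/\lambda^2$, up to the same factor. This also holds with feedback loops, provided each moral edge has margin $\lambda$. The upper bounds need no assumption on gains, condition numbers or stability margins. The lower bound for the pattern uses noncausal links and condition numbers that grow with $n$.

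## I. INTRODUCTION

Networks of stochastic processes are used in economics, biology, neuroscience and many other areas. Their structure must often be inferred from one passive record, and the number of measured signals may exceed the length of that record. Sparsity is expected to make this possible, since each node interacts with only a few others.

For static Gaussian networks this expectation is correct. Assume bounded degree, and assume that the relevant nonzero partial correlations are at least $\lambda$ in magnitude. The pattern can then be recovered from $O(\lambda^{-2}\log n)$ samples (see [2], [3]). Ill-conditioning is harmless, because the law of a sample partial correlation depends on the covariance only through its population value.

Materassi [1] carried the underlying theory over to processes with rational spectra. He showed that the noncausal Wiener filter induces a semi-graphoid, so that the Inductive Causation algorithm [4] recovers the pattern of a faithful acyclic dynamic network. This complements the recovery of Markov blankets in [5] and the partial coherence graphs of [6]. The introduction of [1] singles out the data required by the time dimension as a main obstacle, but its results assume an exact spectrum.

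Later finite-sample results have the static, logarithmic dependence on $n$. Doddi, Deka, Talukdar and Salapaka [7] obtain it for a class of bidirected networks. Veedu, Deka and Salapaka [8] obtain it, with a lower bound of the same order, for acyclic networks with equal noise spectra. Both works assume that the spectrum is uniformly well conditioned and that covariances decay at a fixed geometric rate. The model of [1] makes neither assumption.

The goal of this paper is to determine the required record length in that model. **For links of order $d\ge\log n$, the pattern requires a length proportional to $nd$, while the Markov blankets require a length proportional to $d$.** A record of length $nd$ contains $n^2d$ numbers, although the network has only $O(nd)$ coefficients. Thus the static sample bound does not extend to dynamic networks, even though the static separation theory does.

The mechanism is accumulation along a path. Each of $n$ noises receives a ripple in its own narrow frequency band. A ripple is invisible in a short record, but together the ripples change a fixed fraction of the spectrum at the end of the path. There they create a strong dependence that decides the orientation of the whole path. Perturbing an unfaithful law in two directions is an idea from [9]. Here both perturbed laws satisfy restricted strong faithfulness.

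For the upper bounds we estimate partial coherences with an error that depends on the dynamics only through their order. The proof combines the exact transient identity of frequency-domain identification [10] with minimum-distance estimation in the spirit of [11], [12]. The resulting bound for Markov blankets is a dynamic counterpart of the conditioning-free static result in [13].

Section II describes the models and states the main theorem. Section III introduces the filters used in Section IV to prove the lower bounds. Section V develops the estimator, and Section VI applies it to reconstruction.

**Notation:**

- $\int f$: the average of $f(e^{i\omega})$ over $\omega\in[-\pi,\pi]$; $\|f\|:=(\int|f|^2)^{1/2}$.
- $|\cdot|$: Euclidean norm; $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$: Frobenius and operator norms.
- $M^*$: conjugate transpose; $\mathrm{TV}$: total variation distance.
- Polynomial filters are real polynomials in $z^{-1}$.
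- $c,C$: positive constants that may change from line to line, absolute unless stated otherwise.

## II. A CLASS OF NETWORKS AND THE RECONSTRUCTION PROBLEM

We use the model of [1] with Gaussian noise, keeping track of orders.

**Definition 1:** A transfer function has *order at most $d$* if it is a ratio of polynomials of degree at most $d$ whose denominator has no zeros on the unit circle. It acts by two-sided convolution with its Fourier coefficients.

**Definition 2 (Linear Dynamic Graph):** An LDG of order $d$ on $V=\{1,\dots,n\}$ is the stationary solution of
$$x=H(z)x+e,\qquad e_j=F_j(z)\nu_j,\qquad H_{jj}=0.$$
The $\nu_j$ are independent standard Gaussian white noises. All $H_{ji}$ and $F_j$ have order at most $d$. Neither the $F_j$ nor $\det(I-H)$ vanish on the unit circle. The graph has an edge $i\to j$ when $H_{ji}\ne0$. It has *degree at most $\Delta$* if each node is incident to at most $\Delta$ edges.

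The spectrum $\Phi$ of $x$ is positive definite, and
$$\Phi^{-1}=Q^*Q,\qquad Q:=\operatorname{diag}(F_j)^{-1}(I-H).\tag{1}$$

The *moral graph* joins two nodes if they are adjacent or have a common child. Its neighborhoods are the Markov blankets. The *pattern* of an acyclic graph consists of its skeleton and its inverted forks $i\to k\leftarrow j$ with $i,j$ nonadjacent.

**Definition 3:** For distinct $i,j\notin S$, let $\Sigma$ be the spectrum of the error in the Wiener estimate of $(x_i,x_j)$ from $x_S$. It is a Schur complement of a principal submatrix of $\Phi$. The *partial coherence* is
$$\rho_{ij|S}:=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}.$$

Wiener separation of $i$ and $j$ by $S$ means $\rho_{ij|S}\equiv0$. In an acyclic LDG it is implied by d-separation [1, Theorem 30].

**Definition 4:** Consider LDGs with $n$ nodes, order $d$ and degree at most $\Delta$.

- $\mathcal D(n,\Delta,d,\lambda)$ contains the acyclic ones such that $\|\rho_{ij|S}\|\ge\lambda$ whenever $i,j$ are within distance two in the skeleton and are not d-separated by $S$.
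- $\mathcal M(n,\Delta,d,\lambda)$ contains those, with or without loops, such that $\|\rho_{ij|V\setminus\{i,j\}}\|\ge\lambda$ for every edge of the moral graph.

A *record of length $T$* is $x(0),\dots,x(T-1)$. Let $T_{\rm pat}$ be the least length at which some estimator finds the pattern with probability at least $3/4$ for every member of $\mathcal D$. Define $T_{\rm mor}$ likewise for the moral graph on $\mathcal M$.

The first condition is a dynamic version of restricted strong faithfulness [3]. Observe that $\mathcal D\subset\mathcal M$.

**Theorem 5 (Main result):** Fix $\Delta\ge3$. There are $c,C,n_0$, depending only on $\Delta$, such that the following holds for $n\ge n_0$, $d\ge1$ and $0<\lambda\le c$.

(a) If $d\ge\log n$, then
$$c\,\frac{nd}{\lambda^2}\le T_{\rm pat}\le C\,\frac{nd\log(1/\lambda)}{\lambda^2}.$$
The upper bound holds for every $d$.

(b) For every $d$,
$$c\,\frac{d+\log n}{\lambda^2}\le T_{\rm mor}\le C\,\frac{d\log(1/\lambda)+\log n}{\lambda^2}.$$

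We will use two elementary facts.

**Lemma 6:** If two positive definite matrices satisfy $(1-\delta)\bar\Phi\preceq\Phi\preceq(1+\delta)\bar\Phi$, their partial coherences differ by at most $4\delta$.

*Proof:* We may assume $\delta\le1/2$. The inequalities pass to principal submatrices and Schur complements. Hence $\Sigma_{ll}/\bar\Sigma_{ll}\in[1-\delta,1+\delta]$ and $|\Sigma_{12}-\bar\Sigma_{12}|\le\delta(\bar\Sigma_{11}\bar\Sigma_{22})^{1/2}$. The coherences differ by at most $2\delta/(1-\delta)$. ∎

**Lemma 7:** If $R_0\succeq\mu I$ and $\|R_1-R_0\|_F\le\mu/2$, then
$$\mathrm{TV}\big(N(0,R_0),N(0,R_1)\big)\le\|R_1-R_0\|_F/\mu.$$

*Proof:* Let $y_l\in[-1/2,1/2]$ be the eigenvalues of $R_0^{-1/2}(R_1-R_0)R_0^{-1/2}$. The relative entropy is $\frac12\sum(y_l-\log(1+y_l))\le\frac12\sum y_l^2$. Apply Pinsker's inequality. ∎

## III. NARROW-BAND FILTERS

A Butterworth band-pass filter of order $2m$ and width $w$ has almost no response before a time proportional to $m/w$. The next lemma quantifies this.

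**Lemma 8:** Let $m\ge2$ be an integer, $\alpha\in[0,1/2]$, $K\ge10$ and $0<w\le1/(2K)$. Put
$$\beta(\omega):=\frac1{1+((\cos\omega-\alpha)/w)^{2m}},\qquad \varepsilon:=(10/K)^m.$$
There is a polynomial $A$ of degree $2m$ such that $B:=1/A$ is causal and stable and $|B|^2=\beta$. Write $B^2=\sum_{t\ge0}h_tz^{-t}$, and let $f:=\operatorname{Re}B^2$ on the unit circle, with Fourier coefficients $f_t$. Then:

1. $|f|\le\beta$, $\int\beta\le Cw$, $\int\beta^2\ge cw$ and $\int f^2\ge cw$.
2. $|h_t|$ and $|f_{\pm t}|$ are at most $C\varepsilon w$ for $0\le t\le m/(4Kw)$.

*Proof:* The function $1/\beta$ is a positive cosine polynomial of degree $2m$. The Fejér–Riesz theorem gives $A$, with no zeros in $|z^{-1}|\le1$.

The set $\{|\cos\omega-\alpha|\le s\}$ has measure at most $Cs$ for every $s>0$. Since $m\ge2$,
$$\int\beta\le\int|B|\le\int\min\Big\{1,\frac{w^2}{(\cos\omega-\alpha)^2}\Big\}\le Cw.$$
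Also $\beta\ge1/2$ on a set of measure at least $cw$, so $\int\beta^2\ge cw$. By the mean value property, $2\int f^2=\int\beta^2+B(\infty)^4$, and $B(\infty)$ is real. This proves the first assertion.

Let $p(z):=1-2\alpha z^{-1}+z^{-2}$. On the unit circle $|p|=2|\cos\omega-\alpha|$, so $|Bp^m|\le(2w)^m$. By the maximum principle this holds for all $|z^{-1}|\le1$.

Consider the circle $|z^{-1}|=1-Kw\ge1/2$. Write $p=(1-e^{i\phi}z^{-1})(1-e^{-i\phi}z^{-1})$ with $\cos\phi=\alpha$. Both factors have modulus at least $Kw$. Their difference has modulus at least $\sqrt3/2$, so one of them has modulus at least $2/5$. Hence $|B|\le(5/K)^m$ on this circle. By subharmonicity, the mean of $|B|$ there is at most $\int|B|\le Cw$. Cauchy's formula gives
$$|h_t|\le(1-Kw)^{-t}(5/K)^m\,Cw\le e^{2Kwt}(5/K)^m\,Cw.$$
In the stated range $e^{2Kwt}\le2^m$. Finally, $f_t=(h_t+h_{-t})/2$, with $h_t=0$ for $t<0$. ∎

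## IV. NETWORKS THAT SHORT RECORDS CANNOT DISTINGUISH

The following theorem contains the lower bound of Theorem 5(a). It also applies to a fixed order $d$ when $\lambda$ is polynomially small.

**Theorem 9:** There are absolute constants $c,n_0$ with the following property. Let $n\ge n_0$, $d\ge8$,
$$\lambda^2\le c\,n^{-48/d},\qquad T\le c\,n^{1-48/d}\,d/\lambda^2.$$
Then $\mathcal D(n,3,d,\lambda)$ contains two networks such that:

1. they have the same moral graph and different skeletons;
2. they share a path of $n-5$ edges, which their patterns force to be oriented in opposite directions;
3. the laws of their records of length $T$ are within $2^{-d/16}/n$ in total variation.

In particular, any rule for orienting one edge of that path errs with probability at least $(1-1/n)/2$ on one of the two networks.

### A. The construction

Throughout, $n$ is sufficiently large. Set
$$L:=n-5,\quad m:=\lfloor d/4\rfloor,\quad K:=20\,n^{6/m},\quad w:=C_0\lambda^2/L,\quad \varepsilon:=2^{-m}n^{-6}.$$
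The absolute constant $C_0$ is chosen in Lemma 13. Note that $\varepsilon=(10/K)^m$ and $m\ge d/8$. For small enough $c$, the hypotheses of Theorem 9 give
$$4LwK\le1,\qquad T\le m/(4Kw).\tag{2}$$

For $k=1,\dots,L$, let $\beta_k$ and $f_k$ be the functions of Lemma 8 with center $\alpha_k:=k/(2L)$. If $|\cos\omega-\alpha_k|\ge1/(4L)$, then $\beta_k\le K^{-2m}\le\varepsilon$. So at each frequency at most one $\beta_k$ exceeds $\varepsilon$, and none does when $\cos\omega\le0$. Consequently,
$$\int\beta_k\beta_l\le\varepsilon\int(\beta_k+\beta_l)\le C\varepsilon w\qquad(k\ne l).\tag{3}$$

Define
$$\eta_k:=2^{-k}+2^{-(L+1-k)}+1/L,\qquad\gamma_k:=e^{-\eta_k/2}.$$
The sequence $\eta_k$ is symmetric and has sum at most $3$. Consecutive terms differ by a factor of at most $2$. For $\tau\in\{0,1\}$ put
$$g_k:=\gamma_k(1-\beta_k/2),\qquad\varphi_k^\tau:=3(1-g_k^2)+\tau f_k.$$
Since $1-g_k^2\ge3\beta_k/4\ge3|f_k|/4$, we have
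$$\varphi_k^\tau\ge\tfrac53(1-g_k^2)\ge c/n.\tag{4}$$

The *forward network* has nodes $a,b,v_0,\dots,v_L,a',b'$, with the following equations.

| Equation | Noise spectrum |
|---|---|
| $a=e_a$ and $b=e_b$ | $1$ each |
| $v_0=a+b+e_0$ | $1$ |
| $v_k=g_kv_{k-1}+e_k$, for $1\le k\le L$ | $\varphi_k^\tau$ |
| $a'=v_L/3+e_{a'}$ | $2/3$ |
| $b'=(v_L-a')/2+e_{b'}$ | $1/2$ |

It starts with an inverted fork and ends with a triangle.

The *backward network* exchanges the two ends. Its sources are $a',b'$, which feed $v_L$. The link $v_k\to v_{k-1}$ is $g_k$, with added noise of spectrum $\varphi_k^\tau$. The triangle is on $v_0,a,b$. Up to relabeling, it is a forward network with the bands listed in reverse order. No estimate below depends on that order.

The link $g_k$ has order at most $4m$. The spectrum $\varphi_k^\tau$ is a positive cosine polynomial of degree at most $4m$ divided by $|A_k|^4$, with $A_k$ from Lemma 8. It therefore has a spectral factor of order at most $4m$. Both networks are thus LDGs of order $d$ and degree at most $3$.

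Write $\Phi^\tau$ for the forward spectrum. By (1), (4) and $\|I-H\|_{\rm op}\le3$,
$$\Phi^\tau\succeq(c/n)I.\tag{5}$$

### B. Comparison of the records

**Lemma 10:** For $\tau=0$, the forward and backward networks have the same spectrum.

*Proof:* At a fixed frequency all links are real, so the spectrum is the covariance of a static Gaussian model. In either direction, $v_0,\dots,v_L$ is a Markov chain with variances $3$ and consecutive correlations $g_k$. Direct calculation gives, for both an inverted fork and a triangle,
$$\begin{pmatrix}a\\b\end{pmatrix}=\frac{v_0}3\begin{pmatrix}1\\1\end{pmatrix}+r,\qquad\operatorname{Cov}(r)=\frac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\tag{6}$$
where $r$ is independent of all nodes other than $a,b$. The same holds for $(a',b')$ and $v_L$. These facts determine the covariance. ∎

**Lemma 11:** In either direction, the records for $\tau=0$ and $\tau=1$ are within $Cm2^{-m}n^{-2}$ in total variation.

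*Proof:* Let $u_k(\omega)$ be the response of all nodes to $e_k$. Its entry at $v_j$, for $j\ge k$, is $\prod_{k<l\le j}g_l$. Its entries at $a',b'$ are one third of the entry at $v_L$, and the rest vanish. Then
$$\Phi^1-\Phi^0=\sum_kf_k\,u_ku_k^T.\tag{7}$$

Replace each $g_l$ by $\gamma_l$ to obtain a constant vector $\bar u_k$ with entries in $[0,1]$. Corresponding entries of $u_ku_k^T$ and $\bar u_k\bar u_k^T$ differ by at most $\sum_{l>k}\beta_l$. By (3), this replacement changes each entry of (7) by at most $Cn^2\varepsilon w$ in $L^1$. By Lemma 8 and (2), the entries of $\sum_kf_k\bar u_k\bar u_k^T$ have Fourier coefficients at most $Cn\varepsilon w$ at all lags $|t|<T$.

The two $nT\times nT$ covariance matrices of the records therefore differ entrywise by at most $Cn^2\varepsilon w$. By (5), both are at least $(c/n)I$. Lemma 7 bounds the total variation distance by
$$Cn\cdot nT\cdot n^2\varepsilon w\le Cn^4\varepsilon m=Cm2^{-m}n^{-2}.\qquad∎$$

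### C. Strong faithfulness

Call a triple $(i,j,S)$ *relevant* if $i,j$ are within distance two in the forward skeleton and are not d-separated by $S$. Let $\bar\Phi$ be the static covariance obtained by setting all $\beta_k$ and $f_k$ to zero. It satisfies (5) and (6) and is invariant under exchanging the two ends.

**Lemma 12:** Under $\bar\Phi$, every relevant triple other than $(a',b',\emptyset)$ has partial correlation at least $c$ in magnitude.

*Proof:* Up to the symmetries of $\bar\Phi$ there are three cases.

*Case 1: $i$ and $j$ are path nodes, with no node of $S$ between them.* Assign to two variables the distance $-\log\operatorname{corr}^2$, which is additive along a Gaussian Markov chain.

Only the nearest conditioning variable on each side matters. If a side has no conditioned path node, its end pair acts through a single scalar, such as $a$ or $a+b$. That scalar is at distance at least $\log(3/2)$ from the end of the path.

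Let $t$ be the distance between $i$ and $j$. Let $s,s'$ be their distances to the conditioning variables on their respective sides, taken infinite if there are none. The tridiagonal precision matrix of this chain of four variables gives
$$\rho^2=e^{-t}\,\frac{1-e^{-s}}{1-e^{-s-t}}\,\frac{1-e^{-s'}}{1-e^{-s'-t}}\ \ge\ e^{-t}\,\frac s{s+t}\,\frac{s'}{s'+t}.$$
The inequality follows from the concavity of $1-e^{-s}$. The properties of $\eta_k$ give $t\le3$ and $t\le8\min(s,s')$. Hence $\rho^2\ge e^{-3}/81$.

*Case 2: $i=a$ and $j\in\{v_0,v_1\}$, with $v_0\notin S$.* Regress $a$ on $S\cup\{j\}$. Nodes beyond $j$ do not contribute, and $a$ is independent of $b$. So the coefficient of $j$ is $\operatorname{Cov}(a,j)/\operatorname{Var}(j\mid S\cap\{b\})\ge\gamma_1/3$.

The partial correlation is this coefficient times $(\operatorname{Var}(j\mid S)/\operatorname{Var}(a\mid S))^{1/2}$. Here $\operatorname{Var}(a\mid S)\le1$. Also $\operatorname{Var}(j\mid S)\ge1/(\bar\Phi^{-1})_{jj}\ge c$, by (1) and $\eta_1,\eta_2\ge1/4$.

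*Case 3: $(i,j)=(a',b')$ and $S\ne\emptyset$.* By (6),
$$\operatorname{Cov}(a',b'\mid S)=\big(\operatorname{Var}(v_L\mid S)-3\big)/9.$$
Every node has squared correlation at least $e^{-3}/3$ with $v_L$. Hence $\operatorname{Var}(v_L\mid S)\le3-e^{-3}$. The conditional variances of $a'$ and $b'$ are at most $1$, so $|\rho|\ge e^{-3}/9$. ∎

**Lemma 13:** For a sufficiently large absolute constant $C_0$, both networks with $\tau=1$ belong to $\mathcal D(n,3,d,\lambda)$.

*Proof:* On the half of the circle where $\cos\omega\le0$, every $\beta_k$ is at most $\varepsilon$. There $\Phi^1$ and $\bar\Phi$ differ entrywise by at most $Cn\varepsilon$. By (5), Lemma 6 applies with $\delta=Cn^3\varepsilon\le Cn^{-3}$. Every triple covered by Lemma 12 therefore has $\|\rho_{ij|S}\|$ bounded below by an absolute constant, which we may assume exceeds $\lambda$.

It remains to treat $(a',b',\emptyset)$. The spectrum $\psi$ of $v_L$ satisfies
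$$\psi-3=\sum_kf_kG_k,\qquad G_k:=\prod_{l>k}g_l^2.$$
At most one $\beta_l$ exceeds $\varepsilon$ at any frequency. Hence $e^{-3}/8\le G_k\le1$ and $|\psi-3|\le2$. By Lemma 8 and (3),
$$\|\psi-3\|^2\ge\sum_k\int f_k^2G_k^2-\sum_{k\ne l}\int\beta_k\beta_l\ge cLw-CL^2\varepsilon w\ge cC_0\lambda^2,$$
with $c$ independent of $C_0$. The cross-spectrum of $a',b'$ is $(\psi-3)/9$, and their spectra are at most $2$. Thus $\|\rho_{a'b'|\emptyset}\|\ge\|\psi-3\|/18$, which is at least $\lambda$ for large $C_0$. ∎

*Proof of Theorem 9:* Take the two networks with $\tau=1$. They belong to the class by Lemma 13.

Each moral graph is the path with a triangle at both ends. The forward skeleton contains $a'b'$ but not $ab$, and the backward skeleton contains $ab$ but not $a'b'$.

In the forward pattern, $a\to v_0\leftarrow b$ forces $v_0\to v_1$, since otherwise a new inverted fork would appear. Inductively, it forces every $v_{k-1}\to v_k$. The backward pattern forces the opposite directions.

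By Lemmas 10 and 11, the records are within $Cm2^{-m}n^{-2}\le2^{-d/16}/n$ in total variation. ∎

### D. A lower bound for the moral graph

**Proposition 14:** For $n\ge n_0$, $d\ge1$ and $\lambda\le c$, we have $T_{\rm mor}\ge c(d+\log n)/\lambda^2$.

*Proof:* Consider the $n-1$ static networks with unit variances and a single edge $1\to j$ of correlation $\lambda$. Each record has relative entropy $-\frac T2\log(1-\lambda^2)\le T\lambda^2$ with respect to the empty network. Fano's inequality gives $T_{\rm mor}\ge c\lambda^{-2}\log n$. This suffices when $d<8$.

For $d\ge8$, apply Lemma 8 with $m=\lfloor d/4\rfloor$, $\alpha=0$, a large absolute constant $K$, and $w=C_0\lambda^2$. Let $x_1$ be standard white noise. In one network let $x_2=B^2x_1+e_2$, with $e_2$ standard white noise. In the other let $x_2$ be independent of $x_1$, with spectrum $1+\beta^2$. All other nodes are isolated.

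In the first network $\|\rho\|^2\ge\frac12\int\beta^2\ge\lambda^2$ for large $C_0$. The covariances of the two networks differ only by the coefficients $h_t$. For $T\le m/(4Kw)$, Lemmas 7 and 8 give
$$\mathrm{TV}\le CT\varepsilon w\le Cm(10/K)^m\le1/4.$$
No estimator can then succeed with probability $3/4$ on both networks. ∎

## V. WIENER SEPARATION FROM A FINITE RECORD

We first show that every Wiener regression in an LDG satisfies a difference equation of controlled order.

**Lemma 15:** Let $x$ be an LDG of order $d$ and degree at most $\Delta$, possibly with loops, and let $i,j\notin S$ be distinct. Let $U$ consist of the nodes outside $S$ and their children. Let $J$ consist of the nodes of $S$ that belong to $U$ or have a child in $U$. Then $y=(x_i,x_j)^T$ satisfies
$$A(z)y=P(z)x_J+M(z)\nu.\tag{8}$$
Here $A$ is scalar, $M$ is $2\times2$, and $A,P,M$ are polynomial of degree at most $D:=2(\Delta+1)d|U|$. The product $A\det M$ has no zeros on the unit circle. The process $\nu$ is standard Gaussian white noise independent of $x_S$.

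*Proof:* Put $R:=V\setminus S$ and $\Theta:=\Phi^{-1}$. The Wiener filter of $x_R$ on $x_S$ is $-\Theta_{RR}^{-1}\Theta_{RS}$, and its error has spectrum $\Theta_{RR}^{-1}$. By (1), $\Theta_{RV}=Q_{UR}^*Q_{UV}$. So the filter uses only $x_J$.

Row $l$ of $Q$ has a common denominator $m_l$ with no zeros on the circle. Its numerators and $m_l$ have degree at most $(\Delta+1)d$. By the Cauchy–Binet formula, any minor of $\Theta_{RV}$, multiplied by $\prod_{l\in U}|m_l|^2$, is a real Laurent polynomial of degree at most $D/2$.

Let $A_0:=\det\Theta_{RR}\prod_{l\in U}|m_l|^2$, which is positive on the circle. By Cramer's rule, multiplying the filter or the error spectrum by $A_0$ gives Laurent polynomials of degree at most $D/2$.

Put $A:=z^{-D/2}A_0$. Then $Ay=Px_J+\tilde e$, where $P$ is polynomial of degree at most $D$ and $\tilde e$ is independent of $x_S$. The spectrum of $\tilde e$ is a positive definite matrix Laurent polynomial of degree at most $D$. By the matrix Fejér–Riesz theorem [14], such a spectrum equals $MM^*$ for a real polynomial matrix $M$ of degree at most $D$. Take $\nu:=M^{-1}\tilde e$. ∎

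The partial coherence $\rho_{ij|S}$ is the coherence of $\Sigma=MM^*/|A|^2$. The next theorem estimates it without any bound on the coefficients in (8).

**Theorem 16:** Suppose that $y$ and a process $u$ with at most $n$ components are observed, and that
$$Ay=Pu_J+M\nu.$$
Assume that $|J|\le s$, that $A,P,M$ are as in Lemma 15 with degree at most $D$, and that $\nu$ is standard Gaussian white noise independent of $u$. The set $J$ and the polynomials are unknown. Let $p:=(2s+7)(D+1)$, $T\ge p$ and $0<\delta<1$. There is an estimator $\hat\rho$ of the coherence $\rho$ of $\Sigma$, with $|\hat\rho|\le1$, such that with probability at least $1-\delta$,
$$\|\hat\rho-\rho\|^2\le\frac{C\Lambda}T,\qquad\Lambda:=p\log\frac{eT}p+s\log(n+1)+\log\frac1\delta.$$

*Proof:*

*Step 1: an exact identity.* Let $z_k:=e^{2\pi ik/T}$ for $0<k<T/2$. Define $Y_k:=T^{-1/2}\sum_{t=0}^{T-1}y(t)z_k^{-t}$, and define $U_k$ and $\xi_k$ in the same way from $u$ and $\nu$. The $\xi_k$ are independent standard circular complex Gaussian vectors, independent of $u$. From now on we condition on $u$.

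Since $z_k^T=1$, the transform of $y(t-l)$ is
$$z_k^{-l}Y_k+T^{-1/2}\sum_{t=0}^{l-1}\big(y(t-l)-y(T+t-l)\big)z_k^{-t}.$$
The same holds for $u$ and $\nu$. As in [10], it follows that
$$A(z_k)Y_k=P(z_k)U_{J,k}+r(z_k)+M(z_k)\xi_k$$
for a random real vector polynomial $r$ of degree at most $D$.

Let $\theta=(J,A,P,r,M)$ range over all choices with these degrees, with $|J|\le s$, and with $A\det M\ne0$ on the circle. For fixed $J$ there are at most $p$ real parameters. Set
$$\mu_k(\theta):=\frac{P(z_k)U_{J,k}+r(z_k)}{A(z_k)},\qquad W_\theta:=\frac MA.$$
Then $Y_k=\mu_k(\theta_*)+W_{\theta_*}(z_k)\xi_k$ for the true parameter $\theta_*$. Its component $r$ depends on the noise, so we need bounds that are uniform in the true parameter as well.

*Step 2: the estimator.* Let $\zeta$ range over the unit vectors $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$ and $(1,i)/\sqrt2$. We suppress $\zeta$ in the notation. For fixed $\theta,\theta'$, the variable
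$$Z_k(\theta,\theta'):=\zeta^*W_\theta(z_k)^{-1}\big(\mu_k(\theta')-\mu_k(\theta)+W_{\theta'}(z_k)\xi_k\big)$$
is complex Gaussian, with a mean $m_k$ and a variance $\sigma_k^2>0$. The standardized residual
$$Z_k(\theta,\theta_*)=\zeta^*W_\theta(z_k)^{-1}(Y_k-\mu_k(\theta))$$
can be computed from the data.

We use three test functions, each with mean zero under the standard complex Gaussian law:
$$\chi_1(Z)=1_{\operatorname{Re}Z>0}-\tfrac12,\quad\chi_2(Z)=1_{\operatorname{Im}Z>0}-\tfrac12,\quad\chi_3(Z)=1_{|Z|>1}-e^{-1}.$$
Let $q_{1k},q_{2k},q_{3k}$ be the numbers
$$\operatorname{Re}m_k/\sigma_k,\qquad\operatorname{Im}m_k/\sigma_k,\qquad\sigma_k^2-1,$$
each clipped to $[-1,1]$. Round them toward zero to multiples of $1/\lceil T/p\rceil$ to obtain vectors $\bar q_l(\theta,\theta')$. Then $|q_l-\bar q_l|\le\sqrt p$.

Put $t:=C_1\sqrt\Lambda$, with $C_1$ a large absolute constant. Call $\theta$ *accepted* if, for all $\theta',\zeta,l$,
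$$\Big|\sum_k\bar q_{lk}(\theta,\theta')\,\chi_l\big(Z_k(\theta,\theta_*)\big)\Big|\le t\,|\bar q_l(\theta,\theta')|.\tag{9}$$
Choose an accepted $\theta$ and let $\hat\rho$ be the coherence of $W_\theta W_\theta^*$. If none is accepted, let $\hat\rho=0$. Acceptance is a semialgebraic condition on the data and the parameters, so the choice can be made measurably.

*Step 3: a uniform deviation bound.* We claim that with probability at least $1-\delta$, simultaneously for all $\theta,\theta',\theta'',\zeta,l$,
$$\Big|\sum_k\bar q_{lk}(\theta,\theta')\big[\chi_l(Z_k(\theta,\theta''))-E\chi_l(Z_k(\theta,\theta''))\big]\Big|\le t\,|\bar q_l(\theta,\theta')|.\tag{10}$$
Expectations are taken with the parameters held fixed.

Discard indices with $\bar q_l=0$ and divide by $|\bar q_l|$. Each sum then has variance at most $1/4$. Let $\chi_{lk}$ denote the test value at $\xi_k$, and $\chi'_{lk}$ its value at an independent copy $\xi'_k$. By Chebyshev's inequality and symmetrization [15], the failure probability is at most twice the probability that some normalized sum $\sum_k\bar q_{lk}(\chi_{lk}-\chi'_{lk})/|\bar q_l|$ exceeds $t/2$ in magnitude. Independent random signs may be inserted in these sums.

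Fix $\xi,\xi',\zeta,l$ and the three supports. Evaluation at $z_k$ is linear in the coefficients of a polynomial. Thus $\sigma_k^2$ and the real and imaginary parts of $m_k$ and $Z_k$ are rational functions of at most $3p$ real variables, *of degree bounded by an absolute constant*. Square the comparisons that involve $\sigma_k$ and clear denominators. The vector $(\bar q_{lk},\chi_{lk},\chi'_{lk})_k$ is then determined by the signs of at most $CT^2/p$ polynomials of bounded degree.

Warren's bound states that $N\ge v$ real polynomials of degree at most $g$ in $v$ variables realize at most $(8egN/v)^v$ sign vectors [16], [17, Corollary 2.1]. Including the choices of supports, $\zeta$ and $l$, there are at most
$$\Gamma:=12(n+1)^{3s}(CT/p)^{6p}$$
different sums. Hoeffding's inequality bounds the failure probability by $4\Gamma e^{-t^2/8}$. This is at most $\delta$ for large $C_1$.

*Step 4: accepted parameters are accurate.* Assume (10). Taking $\theta=\theta''=\theta_*$ shows that $\theta_*$ is accepted. Now let $\theta$ be any accepted parameter, and take $\theta'=\theta''=\theta_*$. By (9) and (10),
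$$\Big|\sum_k\bar q_{lk}\,E\chi_l(Z_k)\Big|\le2t|\bar q_l|.\tag{11}$$

Let $\Psi$ be the standard normal distribution function. Then $E\chi_1(Z_k)=\Psi(\sqrt2\operatorname{Re}m_k/\sigma_k)-1/2$, so $\bar q_{1k}E\chi_1(Z_k)\ge c\bar q_{1k}^2$. The same argument applies to $l=2$. From (11) and the rounding bound we obtain $|q_1|+|q_2|\le Ct$.

Removing the mean of $Z_k$ changes its law by at most $C\min(1,|m_k|/\sigma_k)$ in total variation. Hence
$$\big|E\chi_3(Z_k)-(e^{-1/\sigma_k^2}-e^{-1})\big|\le C(|q_{1k}|+|q_{2k}|).$$
Moreover, $\bar q_{3k}(e^{-1/\sigma_k^2}-e^{-1})\ge c\bar q_{3k}^2$. By (11) and the Cauchy–Schwarz inequality, $|q_3|\le Ct$. That is,
$$\sum_k\min\{1,(\sigma_k^2-1)^2\}\le C\Lambda.\tag{12}$$

*Step 5: from the grid to all frequencies.* Put $N(\omega):=W_\theta^{-1}\Sigma W_\theta^{-*}$. Then $\sigma_k^2$ is the value of $\zeta^*N\zeta$ at $z_k$. This function is a ratio of trigonometric polynomials of degree at most $CD$, so it has at most $C(D+1)$ intervals of monotonicity. Therefore $\min\{1,(\zeta^*N\zeta-1)^2\}$ has total variation at most $C(D+1)$. By (12), its integral over $[0,\pi]$ is at most $C\Lambda/T$.

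The four values $\zeta^*(N-I)\zeta$ determine the Hermitian matrix $N-I$ linearly. Lemma 6 now gives
$$|\hat\rho-\rho|^2\le16\min\{1,\|N-I\|_{\rm op}^2\}\le C\sum_\zeta\min\{1,(\zeta^*N\zeta-1)^2\}.$$
The left side is even in $\omega$. Integration completes the proof. ∎

## VI. RECONSTRUCTION OF THE PATTERN AND OF THE MORAL GRAPH

We can now run Inductive Causation on a finite record.

**Inductive Causation with estimated Wiener separation**

1. Estimate $\rho_{ij|S}$ by Theorem 16 for every pair $i,j$ and every $S$ with $|S|\le\Delta$.
2. If $\|\hat\rho_{ij|S}\|<\lambda/2$ for some $S$, record one such set as $S_{ij}$. Otherwise join $i$ and $j$.
3. For nonadjacent $i,j$ with a common neighbor $k\notin S_{ij}$, report $i\to k\leftarrow j$.

**Theorem 17:** Let $d\ge1$, $0<\lambda\le1/2$ and $0<\delta<1$. There is a constant $C$, depending only on $\Delta$, such that each of the following holds with probability at least $1-\delta$.

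(a) On $\mathcal D(n,\Delta,d,\lambda)$, the algorithm returns the pattern if
$$T\ge C\lambda^{-2}\big(nd\log(1/\lambda)+\log(1/\delta)\big).$$

(b) On $\mathcal M(n,\Delta,d,\lambda)$, joining the pairs with $\|\hat\rho_{ij|V\setminus\{i,j\}}\|\ge\lambda/2$ returns the moral graph if
$$T\ge C\lambda^{-2}\big(d\log(1/\lambda)+\log(n/\delta)\big).$$

*Proof:* (a) Lemma 15 applies with $|U|\le n$ and $s=\Delta$, so we may take $p\le Cnd$. There are at most $(n+1)^{\Delta+2}$ triples. By Theorem 16 and a union bound, all estimation errors are below $\lambda/2$ with probability at least $1-\delta$.

On this event, adjacent nodes are always joined. Two nonadjacent nodes are d-separated by the parents of one of them, so they are not joined. If they have a common neighbor $k$, then $\|\rho_{ij|S_{ij}}\|<\lambda$ and Definition 4 imply that $S_{ij}$ d-separates them. Hence $i\to k\leftarrow j$ holds exactly when $k\notin S_{ij}$.

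(b) For $S=V\setminus\{i,j\}$, Lemma 15 gives $|U|\le2(\Delta+1)$ and $|J|\le2(\Delta+1)^2$. So we may take $p\le Cd$. By Theorem 16 and a union bound over pairs, all errors are again below $\lambda/2$. If $i,j$ are not joined in the moral graph, no row of $Q$ involves both. Their partial coherence then vanishes by (1). ∎

*Proof of Theorem 5:* The upper bounds are Theorem 17 with $\delta=1/4$. The lower bound in (b) is Proposition 14. If $d\ge\log n$ and $n$ is large, then $d\ge8$ and $n^{-48/d}\ge e^{-48}$. Theorem 9 gives the lower bound in (a). ∎

The spectra in Section IV have bounded entries, so by (5) their condition numbers are $O(n^2)$. Some growth with $n$ is necessary for such a lower bound.

**Corollary 18:** Restrict $\mathcal D(n,\Delta,d,\lambda)$ to networks whose spectrum has condition number at most $\kappa$ at every frequency. Then a record of length $C(\Delta,\kappa,\lambda)(d+\log n)$ suffices to find the pattern with probability at least $3/4$.

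*Proof:* Rescale $\Phi^{-1}$ to a matrix $\Omega$ with unit diagonal. Its off-diagonal entries are $-\rho_{ij|V\setminus\{i,j\}}$, and its eigenvalues lie in $[1/\kappa,\kappa]$. The matrices $\Omega^{-1}$ and $\Phi$ have the same partial coherences.

The proof of Theorem 17(b) recovers the support of $\Omega$ from a record of length $O(d+\log n)$. It also estimates all entries to any fixed $L^2$ accuracy, by functions bounded by $1$.

The series $\Omega^{-1}=\kappa^{-1}\sum_{r\ge0}(I-\Omega/\kappa)^r$ converges at a rate depending only on $\kappa$. Each entry of a fixed truncation is a sum of boundedly many products of entries of $\Omega$, because the moral graph has bounded degree. So all entries of $\Omega^{-1}$ can be estimated to any fixed $L^2$ accuracy as well.

For $|S|\le\Delta$, the coherence $\rho_{ij|S}$ is a function of a principal submatrix of $\Omega^{-1}$ of size at most $\Delta+2$. This function is Lipschitz on the convex set of Hermitian matrices with eigenvalues in $[1/\kappa,\kappa]$. Project the estimated submatrix onto that set and evaluate the function. With sufficient accuracy, all errors are below $\lambda/2$, and the proof of Theorem 17(a) applies. ∎

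## VII. CONCLUSIONS

We have determined, up to a factor $\log(1/\lambda)$, the record length needed for two reconstruction problems in bounded-degree Gaussian networks with rational, possibly noncausal links. Markov blankets require a length of order $(d+\log n)/\lambda^2$, with or without feedback loops. Under restricted strong faithfulness and for $d\ge\log n$, the pattern of an acyclic network requires a length of order $nd/\lambda^2$, even if all Markov blankets are given. For static networks both problems are logarithmic in $n$.

Several questions remain. The lower bound for the pattern uses zero-phase links, so it does not settle the problem when all links are known to be causal. For fixed $d$, Theorem 9 requires $\lambda$ to decrease with $n$, and the case of fixed $d$ and fixed $\lambda$ is open. We also make no claim that the estimator of Theorem 16 can be computed in polynomial time.
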